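# Average Sensitivity of Loss Minimization: A Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In loss minimization, each of $n$ items assigns a nonnegative loss to every solution, and the task is to find a solution of small total loss. Yoshida and Ito proved that one such problem, Euclidean $k$-clustering, can be approximated with low average sensitivity: deleting a random item barely changes the output in total variation distance. Their approximation scheme relies on coresets. We determine which problems can be approximated stably, for arbitrary losses over solutions of $b$ bits and with no restriction on running time.

We first show that, for every approximation ratio, stable solutions exist exactly when the optimal *value* withstands random deletions, up to a factor $1+\epsilon$ in the ratio and a polynomial loss in the rate. We then show that a weighted problem with $b$-bit losses has an approximation scheme with average sensitivity $\mathrm{poly}(b/\epsilon)/n$ if and only if, in every input, only $\mathrm{poly}(b/\gamma)$ items pay a $\gamma$ fraction of the cost of some exactly optimal solution. For these problems, ties among optimal solutions are therefore the only obstruction. As consequences, any polynomial decay of the sensitivity of a scheme can be improved to $1/n$, and every stable scheme can be replaced by one that reads its input only through adaptive sampling, as $k$-means++ does.

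## 1 Introduction

A *loss minimization problem* consists of a set $\Theta$ of at most $2^b$ solutions, where $b\ge1$ is an integer, and a family $\mathcal F$ of functions $\Theta\to[0,\infty)$, called *items*. An input is a finite multiset $X=\{f_1,\dots,f_n\}$ of items. We write

$$\mathrm{cost}_\theta(X):=\sum_{i=1}^n f_i(\theta),\qquad \mathrm{opt}(X):=\min_{\theta\in\Theta}\mathrm{cost}_\theta(X).$$

At finite precision this covers clustering, regression, subspace fitting and empirical risk minimization in general. In Euclidean $(k,\ell)$-clustering, for example, $\theta$ is a set of $k$ centers and $f_i(\theta)$ is the $\ell$-th power of the distance from the $i$-th point to $\theta$.

A solution on which decisions are based should not change whenever one record goes missing. Let $X^{(i)}$ be $X$ without $f_i$. The *average sensitivity* [15, 17] of a randomized algorithm $A$ on $X$ is

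$$\beta(A,X):=\frac1n\sum_{i=1}^n d_{\mathrm{TV}}\big(A(X),A(X^{(i)})\big).$$

Yoshida and Ito [17] proved that $k$-means++ has average sensitivity $O(k/n)$. By sampling a coreset, they also obtained a $(1+\epsilon)$-approximation for $(k,\ell)$-clustering in $\mathbb R^d$ with average sensitivity $\mathrm{poly}(d,k,2^\ell,1/\epsilon)/n$. We ask which property of a problem makes such results possible.

Some property is needed. Take $\Theta=[n]$ and $f_i(\theta)=\mathbf 1[\theta=i]$. On $X^{(i)}$, the only solution with a finite ratio is $i$, so no approximation algorithm is stable. Now add a solution $0$ on which every loss vanishes. Always returning $0$ is perfectly stable. However, a coreset must retain all $n$ items, and the losses in $X^{(i)}$ do not distinguish $0$ from $i$, whose ratio on $X$ is infinite. So neither the size of coresets nor the behavior of a generic solver decides the question.

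### 1.1 Our contributions

Throughout, an algorithm is any map from inputs to distributions over $\Theta$. Our theorems concern the existence of stable algorithms, and we do not claim polynomial running time.

**Stable values and stable solutions** Let $X_p$ be obtained from $X$ by deleting each item independently with probability $p$. A problem is *$(\alpha,p)$-robust up to size $N$* if every input with at most $N$ items satisfies

$$\Pr[\alpha\cdot\mathrm{opt}(X_p)\ge\mathrm{opt}(X)]\ge 1/2.$$

We omit $N$ when it is infinite. This condition refers only to optimal values. We show that it yields a $(1+\epsilon)\alpha$-approximation with average sensitivity $\mathrm{poly}(b/\epsilon)/\sqrt{pn}$ (Section 2). Conversely, an $\alpha$-approximation with average sensitivity $s/n$ forces $(\alpha/(1-\epsilon),p)$-robustness with $p=\Omega(\min\{1/s,\epsilon\})$ (Appendix A).

Informally, if the optimum withstands $r$ random deletions and no more, the best average sensitivity lies between $1/r$ and $1/\sqrt r$, up to $\mathrm{poly}(b/\epsilon)$ factors. The ratio is preserved up to an arbitrarily small error.

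**Ties and approximation schemes** For approximation schemes we obtain a simpler criterion and the rate $1/n$. Call a problem a *weighted $b$-bit problem* if $\mathcal F$ is closed under multiplication by positive reals and the nonzero values of each item lie within a factor $2^b$ of one another.

An item $f$ of an input $X$ is *$\gamma$-exposed* if $\mathrm{opt}(X)>0$ and some exactly optimal $\theta$ has $f(\theta)\ge\gamma\cdot\mathrm{opt}(X)$. The *tie number* $h(\gamma)$ is the largest number of $\gamma$-exposed items in an input. One solution exposes at most $1/\gamma$ items, so any excess comes from ties.

A $(1+\gamma/2)$-approximation cannot have average sensitivity $s/n$ unless $s\ge\frac34h(\gamma)-2/\gamma$ (Appendix A). We prove a converse that is linear in the tie number (Section 3). Every weighted $b$-bit problem has a $(1+\epsilon)$-approximation with average sensitivity

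$$\frac{\mathrm{poly}(b/\epsilon)\cdot(1+h(\gamma))}{n},\qquad\text{where }\gamma=\frac1{\mathrm{poly}(b/\epsilon)}.$$

The hypothesis says nothing about solutions that are only nearly optimal. For example, it suffices that every input with positive optimum has $\mathrm{poly}(b)$ optimal solutions.

**Universality of adaptive sampling** Both algorithms of [17] are built on sampling points with probabilities determined by earlier samples. We show that this design suffices for every weighted $b$-bit problem that has a stable approximation scheme (Section 4). We also show that there are no intermediate polynomial rates for these problems: a scheme with average sensitivity $\mathrm{poly}(b/\epsilon)/n^{0.01}$ implies one with $\mathrm{poly}(b/\epsilon)/n$. Stability against group deletions, streaming algorithms and consistent algorithms follow (Section 5).

### 1.2 Related work

**Average sensitivity and coresets** Dong and Yoshida [6] extended the coreset approach of [17] to general losses. Sakaue and Yoshida [13] used sparsification for further problems, including submodular minimization. The general coreset bound depends on the *total sensitivity* $S=\sup_X\sum_i\max_\theta f_i(\theta)/\mathrm{cost}_\theta(X)$ [8], where the maximum ranges over all solutions of positive cost. Since $h(\gamma)\le S/\gamma$, our criterion covers every weighted $b$-bit problem with small $S$, although it does not improve the numerical bounds for clustering. In the second example above, $S\ge n$ while $h=0$.

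Wang and Yoshida [16] prove stability dichotomies for Boolean constraint satisfaction problems, and Brakensiek and Guruswami [4] characterize the size of sparsifiers for constraint satisfaction problems. We know of no earlier necessary and sufficient condition for low average sensitivity with arbitrary losses.

**Helly numbers** The closest structural results concern realizable binary classification. Kane, Livni, Moran and Yehudayoff [7] and Bousquet, Hanneke, Moran and Zhivotovskiy [3] use a dual Helly number to turn a near-unanimous vote of hypotheses into a single hypothesis. Our first example is a hollow star in the sense of [3], and Lemma 3.3 is a real-valued analogue of their projection. In that setting, every item of a minimal infeasible sample is critical. For sums of real losses, minimality gives no margin, because deleting one item may change the optimum by an arbitrarily small amount. Section 3.2 handles this with a fixed-point argument.

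**Statistical stability** For a fixed data distribution, the asymptotic stability of optimal $k$-means clustering is governed by uniqueness of the optimum [1, 2]. Ties play a similar role here, but our statements are quantitative and range over all inputs and all algorithms.

## 2 Stable values to stable solutions

This section turns robustness of the optimal value into a stable algorithm. We assume nothing about weights or the precision of the losses. We write $+$ for the union of multisets.

**Theorem 2.1.** *Let $\epsilon,\delta,p\in(0,1/2]$ and $N\le\infty$, and suppose that the problem is $(\alpha,p)$-robust up to size $2N$. Then there is an algorithm that, on every input with $n\le N$ items,*

- *returns a $(1+\epsilon)\alpha$-approximation with probability at least $1-\delta$, and*
- *has average sensitivity $\mathrm{poly}(b,1/\epsilon,1/\delta)/\sqrt{pn}$.*

The algorithm has the form $A(X)=R(X_q)$, where $q<p$ and $R$ is a randomized rule. Subsampling is known to stabilize algorithms [14], and we use the following entropic version of that fact.

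**Lemma 2.2.** *For every rule $R$, the algorithm $A(X)=R(X_q)$ has average sensitivity at most $\sqrt{b/(2qn)}$.*

*Proof.* Let $\theta$ be the output and let $Z_i$ indicate that $f_i$ is deleted. The law of $\theta$ given $Z_i=1$ is $A(X^{(i)})$. Since the $Z_i$ are independent,

$$\sum_i q\,\mathrm{KL}\big(A(X^{(i)})\,\|\,A(X)\big)\le\sum_i I(\theta;Z_i)\le I(\theta;Z_1,\dots,Z_n)\le b.$$

Apply the inequalities of Pinsker and Cauchy–Schwarz. $\square$

The difficulty is that $R$ must do well on the deleted items, whose losses are unbounded. We first solve this when $X$ comes from a known distribution. Set

$$m=\left\lceil\frac{b+\ln(1/\delta)}\delta\right\rceil,\qquad L=\left\lceil\frac{8bm^2}{\epsilon\delta^4}\right\rceil,\qquad q=\frac pL.$$

**Lemma 2.3.** *Under the hypothesis of Theorem 2.1, let $X$ be drawn from a finitely supported distribution on inputs with at most $N$ items. There is a rule $R$ such that $R(X_q)$ is a $(1+\epsilon)\alpha$-approximation for $X$ with probability at least $1-7\delta$.*

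*Proof.* Write $Y=X_q$ and $H=X\setminus Y$. Given $Y$, the rule draws $H_1,\dots,H_m$ independently from the conditional law of $H$. It returns an optimal solution $\hat\theta$ of

$$U=Y+H_1+\dots+H_m.$$

*Step 1: the cost on $X$ is at most $\mathrm{opt}(U)$.* Condition on $Y$, so that $H,H_1,\dots,H_m$ are i.i.d. For a fixed $\theta$, the probability that the law of $\mathrm{cost}_\theta(H)$ has mass more than $\delta$ above $\max_a\mathrm{cost}_\theta(H_a)$ is at most $(1-\delta)^m\le\delta2^{-b}$. By a union bound over $\theta$, with probability at least $1-2\delta$ we have $\mathrm{cost}_{\hat\theta}(H)\le\max_a\mathrm{cost}_{\hat\theta}(H_a)$, and hence

$$\mathrm{cost}_{\hat\theta}(X)\le\mathrm{opt}(U).\tag{1}$$

It remains to bound $\mathrm{opt}(U)$. We show that a few random deletions make $U$ cheap, and then use robustness.

*Step 2: further deletions decouple $H$ from the optimum.* This step is the chain-rule argument behind the pinning lemma [11, 12]. Fix an optimal solution $\theta(W)$ for each input $W$, and put $\theta^*=\theta(X)$.

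Give each item of $X$ an independent uniform label in $[0,1)$. Let $S_j$ consist of the items with labels in $[(j-1)q,jq)$, and $Y_j$ of those with labels at least $jq$. We take $H=S_1$ and $Y=Y_1$. Given $Y_{j-1}$, its split into $S_j$ and $Y_j$ is independent of $X$. Therefore

$$I(\theta^*;S_j\mid Y_j)=I(\theta^*;Y_{j-1})-I(\theta^*;Y_j).$$

These terms sum to at most $b$ over $j\in[L]$, so one of them is at most $b/L$. Fix such a $j$ and let $Y'=Y_j$. Since $(X,S_1,Y_j)$ and $(X,S_j,Y_j)$ have the same law,

$$I(\theta^*;H\mid Y')\le b/L.\tag{2}$$

Given $X,Y,H_1,\dots,H_m$, the multiset $Y'$ arises by deleting each item of $Y$ independently with probability $(j-1)q/(1-q)\le p$. In particular, $(H_a,Y')$ has the same law as $(H,Y')$.

*Step 3: the input $U'=Y'+H_1+\dots+H_m$ is cheap.* Given $X$ and $H+Y'$, each item of $H+Y'$ lies in $H$ with probability at most $2q$. By Markov's inequality,

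$$\Pr\Big[\mathrm{cost}_{\theta^*}(H)>\tfrac\epsilon m\mathrm{cost}_{\theta^*}(Y')\Big]\le\Pr\Big[\mathrm{cost}_{\theta^*}(H)>\tfrac\epsilon{2m}\mathrm{cost}_{\theta^*}(H+Y')\Big]\le\frac{4mq}\epsilon.$$

Draw $X'$ from the law of $X$ given $Y'$, conditionally independently of everything else. By (2) and Pinsker's inequality, each triple $(\theta(X'),H_a,Y')$ is within total variation distance $\sqrt{b/(2L)}$ of $(\theta^*,H,Y')$. A union bound over $a$ shows that, except with probability $m\big(\sqrt{b/(2L)}+4mq/\epsilon\big)\le\delta^2$,

$$\mathrm{opt}(U')\le\mathrm{cost}_{\theta(X')}(U')\le(1+\epsilon)\mathrm{cost}_{\theta(X')}(Y')\le(1+\epsilon)\mathrm{opt}(X').$$

To pass from $X'$ to $X$, choose $v=v(Y')$ with

$$\Pr[\mathrm{opt}(X)<v\mid Y']\le\delta\le\Pr[\mathrm{opt}(X)\le v\mid Y'].$$

Since $X'$ and $U'$ are independent given $Y'$, we have $\delta\Pr[\mathrm{opt}(U')>(1+\epsilon)v]\le\delta^2$. Hence

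$$\Pr[\mathrm{opt}(U')>(1+\epsilon)\mathrm{opt}(X)]\le2\delta.\tag{3}$$

*Step 4: robustness.* By Markov's inequality, $|U|>2N$ has probability at most $mq\le\delta$. Condition on $X,Y,H_1,\dots,H_m$ with $|U|\le2N$. Then $U'$ arises from $U$ by independent deletions, each of probability at most $p$. As $\mathrm{opt}$ is monotone, $\alpha\cdot\mathrm{opt}(U')\ge\mathrm{opt}(U)$ holds with conditional probability at least $1/2$. With (3), this gives

$$\Pr[\mathrm{opt}(U)>(1+\epsilon)\alpha\cdot\mathrm{opt}(X)]\le4\delta+\delta.$$

Combining this with (1) proves the lemma. $\square$

*Proof of Theorem 2.1.* Use the parameters above with $\delta/7$ in place of $\delta$. On a finite set of inputs, the failure probability is bilinear in the input distribution and the rule. By Lemma 2.3 and the minimax theorem, one rule fails with probability at most $\delta$ on every input in the set.

The space of all rules is a product of simplices, hence compact, and each input imposes a closed constraint. So one rule works for all inputs with at most $N$ items. Lemma 2.2 bounds the average sensitivity by $\sqrt{bL/(2pn)}$. $\square$

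## 3 General transformation

In this section and the next two, the problem is a weighted $b$-bit problem. We prove that few ties suffice for the rate $1/n$.

**Theorem 3.1.** *Let $\epsilon\in(0,1)$, $B=b+\ln(1/\epsilon)$ and $\gamma=c\epsilon^4/B^3$, where $c>0$ is a sufficiently small universal constant. There is an algorithm such that*

- *its expected cost is at most $(1+\epsilon)\mathrm{opt}(X)$, and*
- *its average sensitivity is $O\big(B^2(1+h(\gamma))/(\epsilon^4n)\big)$.*

Section 3.1 shows that small certificates for the optimal value allow us to merge solutions that fail on different items. Section 3.2 builds certificates from a bound on ties. Section 3.3 produces, in a stable way, the solutions to be merged, and Section 3.4 combines these parts.

### 3.1 Preliminaries

For $y\in[0,\infty)^n$, let $yX$ be the input $\{y_if_i:y_i>0\}$.

**Definition 3.2.** Given an input $X$ and *prices* $c_1,\dots,c_n\ge0$, an *$(m,\alpha)$-certificate* is a vector $y\ge0$ with at most $m$ nonzero entries such that

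$$\mathrm{opt}(yX)\ge\mathrm{opt}(X)\quad\text{and}\quad\sum_iy_ic_i\le\alpha\sum_ic_i.$$

The problem *has $(m,\alpha)$-certificates*, for $m\ge1$, if one exists for every input and all prices.

Unlike a coreset, a certificate may underestimate the cost of a bad solution by any factor.

Given solutions $\theta_1,\dots,\theta_T$, let $\mathrm{tr}_r(f)$ be $1/T$ times the sum of the $T-r$ smallest values among $f(\theta_1),\dots,f(\theta_T)$.

**Lemma 3.3.** *Suppose that the problem has $(m,\alpha)$-certificates, $\epsilon\in(0,1)$ and $T\ge rm/\epsilon$. For all $\theta_1,\dots,\theta_T$, there is a distribution $\nu$ on $\Theta$ such that*

$$\mathbf E_{\theta\sim\nu}f(\theta)\le\frac\alpha{1-\epsilon}\,\mathrm{tr}_r(f)\quad\text{for every }f\in\mathcal F.$$

*Proof.* Take any input and a certificate $y$ for the prices $c_i=\mathrm{tr}_r(f_i)$. Each item in the support of $y$ discards $r$ indices, so at least $(1-\epsilon)T$ indices $t$ are discarded by none of them. For each such $t$ we have $\mathrm{cost}_{\theta_t}(yX)\ge\mathrm{opt}(X)$. Thus

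$$(1-\epsilon)\mathrm{opt}(X)\le\sum_iy_ic_i\le\alpha\sum_i\mathrm{tr}_r(f_i).$$

Since $\mathrm{tr}_r$ is positively homogeneous, it follows that for any items $f_1,\dots,f_n$ and weights $w\ge0$,

$$\min_\theta\sum_iw_i\Big(f_i(\theta)-\frac\alpha{1-\epsilon}\mathrm{tr}_r(f_i)\Big)\le0.$$

The minimax theorem gives a suitable $\nu$ for every finite subfamily of $\mathcal F$. Compactness of the simplex gives one for all of $\mathcal F$. $\square$

We fix one such $\nu$ for each $r$ and each tuple $(\theta_1,\dots,\theta_T)$. Sampling from it then requires no access to the input.

We also need a concentration bound that is uniform over truncation levels. Let $\phi_\lambda(a)=\min\{1,a/\lambda\}$ for $a,\lambda\ge0$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 3.4.** *Fix $a_1,\dots,a_n\ge0$, $s>0$ and $\eta\in(0,1)$. Let $Z_1,\dots,Z_n$ be independent Bernoulli variables or multinomial counts. With probability at least $1-e^{-\eta^2s/2}$, every $\lambda\ge0$ satisfies*

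$$\sum_iZ_i\phi_\lambda(a_i)\le(1-\eta)s\quad\Longrightarrow\quad\sum_i(\mathbf EZ_i)\phi_\lambda(a_i)<s.$$

*Proof.* Both sums are continuous and nonincreasing in $\lambda$, and tend to zero. If the second is always below $s$, there is nothing to prove. Otherwise let $\lambda_0$ be the largest $\lambda$ at which it equals $s$. If the implication fails anywhere, the first sum at $\lambda_0$ is at most $(1-\eta)s$. That sum is a sum of independent $[0,1]$-valued variables with total mean $s$, so the Chernoff bound applies. $\square$

### 3.2 Certificates from few ties

Let $h(\gamma,n)$ be the tie number restricted to inputs with at most $n$ items.

**Lemma 3.5.** *Let $\epsilon\le1/8$, $B=b+\ln(1/\epsilon)$, $J=\lceil32B/\epsilon^2\rceil$ and $0<\gamma\le1/\big(4J^2\ln(2^{b+1}J/\epsilon)\big)$. Every input with $n$ items has, for all prices, an $(m,1+8\epsilon)$-certificate with $m\le\min\{2^{b+1},J\,h(\gamma,n)\}$.*

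The proof runs a random walk on the weights and freezes some coordinates, in the spirit of partial coloring [9]. Repeated multiplication by random factors $1\pm\epsilon$ drives weights to zero while preserving their expected price. It can also destroy the optimum, by reducing an item that carries much of the cost of some solution. The next lemma prevents this by holding back some of the reductions. A fixed point ensures that every item held back is exposed by an exactly optimal solution.

Call $i$ *heavy for $\theta$* if $f_i(\theta)\ge2\gamma\,\mathrm{cost}_\theta(X)$, and *light for $\theta$* otherwise.

**Lemma 3.6.** *Let $\mathrm{opt}(X)>0$, $I\subseteq[n]$, $\xi\in\{\pm1\}^I$, $\epsilon\in(0,1/2]$ and $\rho\in(0,1]$. Suppose that*

$$\sum_{i\in I\text{ light for }\theta}\xi_if_i(\theta)\ge-\rho\,\mathrm{cost}_\theta(X)\quad\text{for every }\theta.\tag{4}$$

*Then there is a vector $y$ with $\mathrm{opt}(yX)\ge(1-\epsilon\rho)\mathrm{opt}(X)$ such that $y_i=1$ for $i\notin I$, and $y_i=1+\epsilon\xi_i$ for all but at most $h(\gamma,n)$ indices $i\in I$. Each exceptional index has $\xi_i=-1$ and $y_i\in(1-\epsilon,1]$.*

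*Proof.* Let $V=(1-\epsilon\rho)\mathrm{opt}(X)$ and $I^-=\{i\in I:\xi_i=-1\}$. Fix the coordinates outside $I^-$ as in the statement, and let those in $I^-$ range over $[1-\epsilon,1]$. For $i\in I^-$, define the continuous function

$$G_i(y)=\min\big(\{V+1\}\cup\{\mathrm{cost}_\theta(yX):i\text{ is heavy for }\theta\}\big).$$

Heaviness always refers to the original input $X$. Consider the map that replaces each $y_i$, for $i\in I^-$, by the point of $[1-\epsilon,1]$ nearest to $y_i+V-G_i(y)$. By Brouwer's theorem it has a fixed point $y$. At this point,

$$G_i(y)<V\Rightarrow y_i=1,\qquad G_i(y)>V\Rightarrow y_i=1-\epsilon.$$

Suppose that $\mathrm{cost}_\theta(yX)<V$ for some $\theta$. By the first implication, every index heavy for $\theta$ has $y_i\ge1$. Every light index in $I$ has $y_i\ge1+\epsilon\xi_i$. So (4) gives $\mathrm{cost}_\theta(yX)\ge(1-\epsilon\rho)\mathrm{cost}_\theta(X)\ge V$, a contradiction. Hence $\mathrm{opt}(yX)\ge V$.

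Now let $i\in I^-$ have $y_i>1-\epsilon$. By the second implication, $i$ is heavy for some $\theta$ with $\mathrm{cost}_\theta(yX)\le V$. This $\theta$ is optimal for $yX$, and

$$y_if_i(\theta)\ge\gamma\,\mathrm{cost}_\theta(X)\ge\gamma V=\gamma\,\mathrm{opt}(yX).$$

Every exceptional item is therefore $\gamma$-exposed in the same input $yX$, so there are at most $h(\gamma,n)$ of them. $\square$

*Proof of Lemma 3.5.* If $\mathrm{opt}(X)=0$, take $y=0$. Otherwise normalize so that $\mathrm{opt}(X)=1$. We make two reductions, rescaling prices together with items.

First, Carathéodory's theorem for cones, applied to the vectors $(f_i,c_i)\in\mathbb R^{|\Theta|+1}$, lets us assume $n\le2^{b+1}$ without changing any cost or the total price. Second, if the smallest nonzero value of an item exceeds $1$, scale the item down until that value is $1$. Every solution still costs at least $1$, and now $f_i\le2^b$ for all $i$.

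Start with all items active and perform $J$ steps. In each step, draw fresh uniform signs for all items. Apply Lemma 3.6 to the current input, with $I$ the active set and $\rho=1/J$, and permanently deactivate the exceptional items. If (4) does not hold, record a failure and simply multiply each active item by $1+\epsilon\xi_i$. Let $y_i$ be the product of the multipliers of item $i$.

For a fixed $\theta$, the squares of the terms in (4) sum to at most $2\gamma$ times the squared current cost of $\theta$. By Hoeffding's inequality, a failure is ever recorded with probability at most

$$J2^b\exp\big(-1/(4\gamma J^2)\big)\le\epsilon/2.$$

Without failures, $\mathrm{opt}(yX)\ge(1-\epsilon/J)^J\ge1-\epsilon$.

Let $M_{i,j}$ be the product of the factors $1+\epsilon\xi_i$ over the first $j$ steps. It is a martingale in $j$. Let $\tau_i$ be the step at which $i$ is deactivated, or $J$ if it never is. Then $y_i\le M_{i,\tau_i}/(1-\epsilon)$, so optional stopping gives

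$$\mathbf Ey_i\le1/(1-\epsilon).\tag{5}$$

An item that is still active at the end has $y_i=M_{i,J}$. Since $(\sqrt{1+\epsilon}+\sqrt{1-\epsilon})/2\le1-\epsilon^2/8$, Markov's inequality for $\sqrt{M_{i,J}}$ gives

$$\Pr\Big[\exists i:\ M_{i,J}>\frac\epsilon{n2^b}\Big]\le n\sqrt{\frac{n2^b}\epsilon}\,e^{-J\epsilon^2/8}\le\frac\epsilon2.$$

So with probability at least $1-\epsilon$, no failure is recorded and the active items contribute at most $\epsilon$ to every cost. By (5), some outcome in this event has $\sum_iy_ic_i\le\sum_ic_i/(1-\epsilon)^2$.

In that outcome, delete the active items and divide the remaining weights by $1-2\epsilon$. At most $Jh(\gamma,n)$ items remain, and the optimum is at least $1$. The price has grown by a factor of at most $(1-\epsilon)^{-2}(1-2\epsilon)^{-1}\le1+8\epsilon$. $\square$

### 3.3 Solutions with outliers

Algorithm 1 takes an input split as $X=P+Q$. It may declare items of $Q$ to be outliers, but it must pay for all of $P$. It applies the exponential mechanism [10] to truncated losses, at a scale read from a subsample. Gibbs sampling was first used for average sensitivity in [15]. In the analysis, we distinguish equal items by their indices.

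---

**Algorithm 1:** $\text{PARTIAL}(P,Q,\epsilon)$

1. Let $Y$ consist of $P$ and of each item of $Q$ independently with probability $1/2$.
2. Let $K=b/\epsilon$, draw $u$ uniformly from $[0,1)$, and set $\lambda=\exp(\lfloor\ln\mathrm{opt}(Y)+u\rfloor-1)/K$. If $\mathrm{opt}(Y)=0$, set $\lambda=0$.
3. Draw $\theta$ with probability proportional to $e^{-G(\theta)}$, where $G(\theta)=\mathrm{cost}_\theta(P)/\lambda+\sum_{f\in Q}\phi_\lambda(f(\theta))$.
4. Return $\theta$ and $O=\{f\in Q:f(\theta)>\lambda\}$.

---

**Lemma 3.7.** *For $\epsilon\le1$, the output satisfies $\mathbf E\,\mathrm{cost}_\theta(X\setminus O)\le(1+\epsilon)\mathrm{opt}(X)$. Moreover,*

$$\sum_{f\in Q}d_{\mathrm{TV}}\big(\text{PARTIAL}(P,Q,\epsilon),\text{PARTIAL}(P,Q-f,\epsilon)\big)=O(b/\epsilon).$$

*Proof.* We have $\mathrm{opt}(Y)/(e^2K)\le\lambda\le\mathrm{opt}(Y)/K$. Let $\theta_Y$ be optimal for $Y$. Then $G(\theta_Y)$ is finite, even if $\lambda=0$, so the distribution $\mu$ in line 3 is well defined. Its entropy is at most $b$, which gives

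$$\mathbf E_\mu G\le\min_\theta G(\theta)+b.\tag{6}$$

If $\lambda=0$, then $\mathrm{cost}_\theta(X\setminus O)=0$. Otherwise this cost is at most $\lambda G(\theta)$, and (6) bounds its mean by $\mathrm{opt}(X)+\lambda b\le(1+\epsilon)\mathrm{opt}(X)$. This proves the first claim.

The items of $Y$ contribute at most $e^2K$ to $G(\theta_Y)$. Lemma 3.4 with $\eta=1/2$ and a union bound over $\Theta$ show that, for $s\ge2e^2K$,

$$\Pr\Big[\sum_{f\in Q}\phi_\lambda(f(\theta_Y))\ge2s\Big]\le2^be^{-s/8}.$$

Integrating this tail gives

$$\mathbf E\,G(\theta_Y)=O(K).\tag{7}$$

Fix $f\in Q$, and couple the two runs by using the same coins and the same $u$. Their values of $\lambda$ can differ only if $f\in Y$. In that case they differ with probability at most $\min\{1,\ln(\mathrm{opt}(Y)/\mathrm{opt}(Y-f))\}$, read as zero if both optima vanish. Because the coin of $f$ is fair, the overall probability is at most

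$$\mathbf E\Big[\mathbf 1[f\notin Y]\min\Big\{1,\ln\frac{\mathrm{opt}(Y+f)}{\mathrm{opt}(Y)}\Big\}\Big]\le\mathbf E\,\phi_{\mathrm{opt}(Y)}(f(\theta_Y))\le\mathbf E\,\phi_\lambda(f(\theta_Y)).$$

Here we used $\mathrm{opt}(Y+f)\le\mathrm{opt}(Y)+f(\theta_Y)$ and $\lambda\le\mathrm{opt}(Y)$. By (7), these probabilities sum to $O(K)$.

Now suppose that both runs use the same $\lambda$, and write $\phi=\phi_\lambda(f(\cdot))$. The run without $f$ samples from

$$\frac{\mu e^\phi}{\mathbf E_\mu e^\phi}\ge\frac{\mu}{1+2\mathbf E_\mu\phi}.$$

So the two solutions can be coupled to differ with probability at most $2\mathbf E_\mu\phi$. If they agree, the outlier sets differ only when $f\in O$, which has probability at most $\mathbf E_\mu\phi$. The sum of these bounds over $f$ is at most $3\mathbf E_\mu G$, whose expectation is $O(K)$ by (6) and (7). $\square$

### 3.4 Proof of Theorem 3.1

Algorithm 2 calls PARTIAL repeatedly and protects earlier outliers, so that each item is an outlier at most once.

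---

**Algorithm 2:** $\text{STABLE}(X,m,\epsilon)$

1. Set $P=\emptyset$ and $T=\lceil m/\epsilon\rceil$.
2. For $t=1,\dots,T$: let $(\theta_t,O_t)=\text{PARTIAL}(P,X\setminus P,\epsilon)$, and add $O_t$ to $P$.
3. Return a sample from the distribution $\nu$ of Lemma 3.3 for $\theta_1,\dots,\theta_T$ and $r=1$.

---

**Lemma 3.8.** *If the problem has $(m,\alpha)$-certificates and $\epsilon\in(0,1)$, then Algorithm 2 has expected cost at most $\alpha\frac{1+\epsilon}{1-\epsilon}\mathrm{opt}(X)$ and average sensitivity $O(mb/(\epsilon^2n))$.*

*Proof.* Since the sets $O_t$ are disjoint,

$$\sum_i\mathrm{tr}_1(f_i)\le\frac1T\sum_{t=1}^T\mathrm{cost}_{\theta_t}(X\setminus O_t).$$

Lemmas 3.3 and 3.7 now give the bound on the cost.

Couple the runs on $X$ and $X^{(i)}$ optimally, one round at a time. As long as they agree, they have the same $P$, and $f_i\notin P$. So the probability that they first disagree in round $t$ is at most the expectation, over the run on $X$, of the term for $f_i$ in Lemma 3.7. We take that term to be zero if $f_i\in P$. Summing over $i$ and $t$ gives $O(Tb/\epsilon)$. If all rounds agree, line 3 samples from the same distribution in both runs. $\square$

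*Proof of Theorem 3.1.* Apply Lemmas 3.5 and 3.8 with a small constant multiple of $\epsilon$ and with $m=J(1+h(\gamma))$. We have $J=O(B/\epsilon^2)$ and $\ln(2^{b+1}J/\epsilon)=O(B)$, so the stated $\gamma$ is admissible. $\square$

## 4 Universality of adaptive sampling

This section shows that several notions of stability coincide, and that one form of algorithm achieves all of them.

An *adaptive sampler* accesses its input only through *draws*. In a draw, it names a function $\omega:\mathcal F\to[0,\infty)$, chosen from its earlier observations and its own randomness. It receives $f_i$ with probability $\omega(f_i)/\sum_j\omega(f_j)$, or a null symbol if the denominator vanishes. For example, $k$-means++ makes $k$ draws.

An *approximation scheme* provides, for each $\epsilon\in(0,1)$, an algorithm that returns a $(1+\epsilon)$-approximation with probability at least $3/4$. By Markov's inequality applied to the excess cost, expected ratio $1+\epsilon/4$ suffices.

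**Theorem 4.1.** *For any class of weighted $b$-bit problems, the following are equivalent. Here $b$ varies with the problem, and the polynomials are uniform over the class.*

1. *The tie number satisfies $h(\gamma)\le\mathrm{poly}(b/\gamma)$ for all $\gamma\in(0,1)$.*
2. *There is an approximation scheme with average sensitivity $\mathrm{poly}(b/\epsilon)/n$.*
3. *For some constant $c>0$, there is an approximation scheme with average sensitivity $\mathrm{poly}(b/\epsilon)/n^c$.*
4. *The problem is $(1+\epsilon,1/\mathrm{poly}(b/\epsilon))$-robust for all $\epsilon\in(0,1)$.*
5. *For every $N\ge2$, there is an approximation scheme for inputs with at most $N$ items that is an adaptive sampler with $\mathrm{poly}(b,1/\epsilon,\log N)$ draws.*

We begin with the argument that Yoshida and Ito [17, Theorem 2.1] gave for $k$-means++, stated for groups of items.

**Lemma 4.2.** *If $A$ is an adaptive sampler with $D$ draws and $X=X_1+\dots+X_g$, then $\sum_jd_{\mathrm{TV}}(A(X),A(X\setminus X_j))\le D$.*

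*Proof.* Given the history, deleting $X_j$ changes the law of the next draw by at most the probability that this draw lands in $X_j$. These probabilities sum to at most $1$. Couple the runs one draw at a time. $\square$

Next we build a sampler from certificates, using Clarkson's reweighting method [5].

**Lemma 4.3.** *Let $\epsilon\le1/8$, and suppose that the problem has $(m,1+\epsilon)$-certificates. On inputs with at most $N$ items, an adaptive sampler with $\mathrm{poly}(m,b,1/\epsilon,\log N)$ draws returns a $(1+O(\epsilon))$-approximation with probability at least $3/4$.*

*Proof.* Set

$$r=\lceil2\log_2N\rceil,\quad T=\lceil rm/\epsilon\rceil,\quad M=6T/r,\quad D=\lceil2M\epsilon^{-2}(b+\ln(T/\epsilon))\rceil.$$

Start with $\omega\equiv1$. In round $t\in[T]$, make $D$ draws using $\omega$. Let $\theta_t$ minimize the sample mean of $f(\theta)/\omega(f)$, and let $v_t$ be the minimum. Call $f\in\mathcal F$ an *outlier* of this round if $f(\theta_t)/\omega(f)>Mv_t$, and double $\omega$ on all outliers. After $T$ rounds, return a sample from the distribution of Lemma 3.3 with parameter $r$.

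Let $W_t=\sum_i\omega(f_i)$ at the start of round $t$. Evaluating the sample mean at an optimal solution of $X$ gives $\mathbf E[W_tv_t]\le\mathrm{opt}(X)$.

The values $\phi_{Mv_t}(f(\theta_t)/\omega(f))$ sum to at most $D/M$ over the sample. Apply Lemma 3.4 with $\eta=\epsilon$ and $s=D/((1-\epsilon)M)$, and take a union bound over solutions and rounds. On an event $\mathcal E$ of probability at least $1-\epsilon$, every round satisfies

$$\sum_i\omega(f_i)\,\phi_{Mv_t}\Big(\frac{f_i(\theta_t)}{\omega(f_i)}\Big)\le\frac{W_t}{(1-\epsilon)M}.$$

This has two consequences on $\mathcal E$. First, the non-outliers of round $t$ have total loss at most $W_tv_t/(1-\epsilon)$ at $\theta_t$. Second, $W_{t+1}\le(1+2/M)W_t$, so $W_{T+1}\le Ne^{r/3}\le2^r$. Each input item is therefore an outlier at most $r$ times, and

$$\sum_i\mathrm{tr}_r(f_i)\le\frac1{(1-\epsilon)T}\sum_tW_tv_t.$$

By Lemma 3.3, the output $\theta$ satisfies

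$$\mathbf E\big[(\mathrm{cost}_\theta(X)-\mathrm{opt}(X))\mathbf 1_{\mathcal E}\big]\le\Big(\frac{1+\epsilon}{(1-\epsilon)^2}-(1-\epsilon)\Big)\mathrm{opt}(X)=O(\epsilon)\,\mathrm{opt}(X).$$

Markov's inequality, with failure probability $1/8$, completes the proof. $\square$

*Proof of Theorem 4.1.* Consider the auxiliary condition

$$h(\gamma,n)\le\mathrm{poly}(b/\gamma)\,n^{1-c}\quad\text{for some constant }c\in(0,1].\tag{8}$$

Condition 1 implies (8) directly. Condition 3 implies it by Theorem A.2. Condition 5 implies it with $c=1/2$, by Lemma 4.2 and Theorem A.2.

Assume (8), and apply Lemma 3.5 repeatedly with accuracy $\epsilon/(16(b+2))$, each time to the reweighted input and prices. The first application leaves at most $2^{b+1}$ items. Each later one takes $n$ items to at most $Cn^{1-c}$, where $C=\mathrm{poly}(b/\epsilon)$. This at least halves their number while $n>(2C)^{1/c}$.

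After at most $b+2$ applications, $\mathrm{poly}(b/\epsilon)$ items remain and the price has grown by a factor of at most $e^{\epsilon/2}\le1+\epsilon$. So the problem has $(\mathrm{poly}(b/\epsilon),1+\epsilon)$-certificates. Lemmas 3.8 and 4.3 give conditions 2 and 5.

Finally, condition 2 implies condition 1 by Theorem A.2 and condition 4 by Theorem A.1. Condition 4 implies condition 3 by Theorem 2.1. $\square$

## 5 Group deletions, streaming and consistency

Theorem 4.1 converts stability against one random deletion into guarantees in other models.

**Corollary 5.1.** *Suppose that the conditions of Theorem 4.1 hold. For inputs with at most $N$ items, there are approximation schemes with each of the following properties, where $D=\mathrm{poly}(b,1/\epsilon,\log N)$.*

- *For every partition of the input into $g$ groups, deleting a uniformly random group changes the output by at most $D/g$ in expected total variation distance.*
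- *The scheme makes at most $D$ passes over an arbitrarily ordered stream and retains at most $D$ items.*
- *When items arrive in random order, the maintained solution changes at most $\mathrm{poly}(b/\epsilon)\log N$ times in expectation.*

*Proof.* The first claim follows from condition 5 and Lemma 4.2. For the second, implement each draw by weighted reservoir sampling.

For the third, we use the reduction of [17, Lemma 4.2]. Take $A$ from condition 2, and update the solution through an optimal coupling of its output laws on consecutive prefixes. Given the multiset of the first $t$ items, the last one to arrive is uniform among them. So step $t$ changes the solution with probability at most $\mathrm{poly}(b/\epsilon)/t$. $\square$

## 6 Conclusion

For every approximation ratio, robustness of the optimal value determines whether stable solutions exist, up to the losses stated in Theorems 2.1 and A.1. For approximation schemes on weighted $b$-bit problems, exact ties determine it, the rate can be raised to $1/n$, and adaptive sampling suffices.

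Three questions remain. We do not know whether the square root in Theorem 2.1 is necessary for a fixed ratio. We do not know whether $b$ can be replaced by a combinatorial dimension, which would remove the need for finite precision. Finally, Lemma 4.3 reduces efficient stabilization to solving small weighted inputs and sampling from the distribution of Lemma 3.3, and it would be useful to know when the latter can be done in polynomial time.

## References

[1] S. Ben-David, U. von Luxburg and D. Pál. A sober look at clustering stability. COLT, 2006.

[2] S. Ben-David, D. Pál and H. U. Simon. Stability of $k$-means clustering. COLT, 2007.

[3] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[4] J. Brakensiek and V. Guruswami. Redundancy is all you need. STOC, 2025.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM, 1995.

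[6] J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. NeurIPS, 2023.

[7] D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.

[8] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. SODA, 2010.

[9] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[11] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[13] S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

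[14] J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. Journal of Machine Learning Research, 2024.

[15] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. SODA, 2021.

[16] C. Wang and Y. Yoshida. Stability dichotomies for Boolean constraint satisfaction problems. arXiv:2609.32357, 2026.

[17] Y. Yoshida and S. Ito. Average sensitivity of Euclidean $k$-clustering. NeurIPS, 2022.

## A Lower bounds

This appendix proves that the hypotheses of Theorems 2.1 and 3.1 are necessary.

**Theorem A.1.** *Suppose that, on every input with $n\le N$ items, $A$ returns an $\alpha$-approximation with probability at least $3/4$ and has average sensitivity at most $s/n$. Then for every $\epsilon\in(0,1)$, the problem is $(\alpha/(1-\epsilon),p)$-robust up to size $N$, where $p=\min\{1/(16s),\epsilon/8\}$.*

*Proof.* Delete each item at an independent exponential time of rate $1$. At time $-\ln(1-p)\le2p$, the remaining input is distributed as $X_p$. The sum of the total variation distances between consecutive output laws grows at expected rate at most $s$. Hence

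$$\mathbf E\,d_{\mathrm{TV}}(A(X),A(X_p))\le2ps\le1/8.$$

If $\theta\sim A(X)$ is independent of $X_p$, Markov's inequality gives $\mathrm{cost}_\theta(X_p)\ge(1-\epsilon)\mathrm{cost}_\theta(X)$ except with probability $p/\epsilon\le1/8$. The same inequality therefore holds for $\theta\sim A(X_p)$ except with probability $1/4$. So with probability at least $1/2$,

$$(1-\epsilon)\mathrm{opt}(X)\le\mathrm{cost}_\theta(X_p)\le\alpha\cdot\mathrm{opt}(X_p).\qquad\square$$

The next argument extends the $\Omega(k/n)$ lower bound of [17, Theorem A.1].

**Theorem A.2.** *Let $X$ have $n$ items, $h$ of which are $\gamma$-exposed. If $A$ returns a $(1+\gamma/2)$-approximation with probability at least $3/4$ on each $X^{(i)}$, then $n\beta(A,X)\ge\frac34h-2/\gamma$.*

*Proof.* If $f_i$ is exposed, then $\mathrm{opt}(X^{(i)})\le(1-\gamma)\mathrm{opt}(X)$. A $(1+\gamma/2)$-approximation $\theta$ for $X^{(i)}$ therefore satisfies $\mathrm{cost}_\theta(X^{(i)})\le(1-\gamma/2)\mathrm{cost}_\theta(X)$. So it lies in

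$$\Theta_i=\{\theta:f_i(\theta)\ge(\gamma/2)\,\mathrm{cost}_\theta(X)\}.$$

Each solution lies in at most $2/\gamma$ of these sets. Summing over the exposed items,

$$n\beta(A,X)\ge\sum_i\big(\Pr[A(X^{(i)})\in\Theta_i]-\Pr[A(X)\in\Theta_i]\big)\ge\frac34h-\frac2\gamma.\qquad\square$$

Finally, the bound of Theorem 3.1 must depend on $b$ as well as on the tie number.

**Proposition A.3.** *For all integers $M\ge2$ and $D\ge1$, there is a weighted $b$-bit problem with $b=\lceil D\log_2M\rceil$ and $h(\gamma)\le M/\gamma$ with the following property. Every algorithm with finite expected ratio has average sensitivity at least $1/2$ on some input with $D(M-1)$ items.*

*Proof.* Let $\Theta=[M]^D$, and let the items of type $(j,a)$ be the positive multiples of $\mathbf 1[\theta_j=a]$. An optimal solution chooses a type of minimum total weight in each coordinate. The types that some optimal solution chooses thus have total weight at most $M\cdot\mathrm{opt}(X)$, which gives $h(\gamma)\le M/\gamma$.

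Let $X_\theta$ contain one unit item of each type $(j,a)$ with $a\ne\theta_j$. Its only solution of cost zero is $\theta$, so the algorithm must return $\theta$. If $\theta$ and $\theta'$ differ only in coordinate $j$, then $X_\theta-(j,\theta'_j)=X_{\theta'}-(j,\theta_j)$. By the triangle inequality, the total variation distances caused by these two deletions sum to at least $1$. This pairs up all deletions from all the inputs $X_\theta$, and averaging proves the claim. $\square$
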